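# Regularized Learning for Surplus Extraction under Correlated Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples a seller needs to learn a Crémer–McLean auction, which uses correlation among bidders to collect the whole social surplus. We propose Regularized Learning of Fees (RLF), a family of convex programs that learn side bets and charge for estimation error in proportion to the norm of the bet. Suppose a bidder has $k$ types, each of probability at least $\eta$, and her belief matrix has least singular value at least $\sigma$. Then $\Theta\big(\sigma^{-2}(k/\varepsilon^2+1/\eta)\log(k/\delta)\big)$ samples are necessary and sufficient to learn, with confidence $1-\delta$, a Bayesian incentive compatible mechanism that extracts all but $\varepsilon$ of her surplus. Dominant strategies cost a further factor $\Theta(k)$. When the bidder chooses from a menu, we prove an oracle inequality for every prior and every sample size, and show that its rate is minimax optimal. The bounds do not depend on the number of type profiles. To our knowledge, they are the first matching upper and lower bounds for this problem.

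## 1 Introduction

Bidders' values are often correlated, for example through a shared resale market or common costs. Crémer and McLean (1985, 1988) showed that a seller who knows the prior can then generically collect the entire surplus. She runs an efficient auction and adds a fee that depends on the other bids. Different types of a bidder hold different beliefs about those bids, so the expected fee can be made equal to each type's expected gain.

When beliefs are nearly dependent, the fees are large bets, and a small error in the prior can make participation unprofitable. It is therefore important to know how much data the construction requires. Albert et al. (2017) showed that some quantitative assumption on the correlation is unavoidable. Albert et al. (2022) gave a polynomial sample bound for a single bidder with separated beliefs. Yang and Bei (2021) proved upper and lower bounds for auctions with well-conditioned beliefs, with a gap between them.

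These works leave three questions. What is the optimal sample complexity? Does it depend on the notion of truthfulness? Can the seller succeed when some types are too rare to appear in the data?

We answer all three. Each entry below is tight up to universal constants, in the worst case over the stated assumptions, for additive loss $\varepsilon$ per bidder.

| Mechanism | Assumption | Sample complexity |
|---|---|---|
| Dominant-strategy truthful, confidence $1-\delta$ | singular value $\sigma$, type probabilities $\ge\eta$ | $\frac{k\log(k/\delta)}{\sigma^2}\left(\frac{k}{\varepsilon^2}+\frac1\eta\right)$ |
| Bayesian truthful, confidence $1-\delta$ | the same | $\frac{\log(k/\delta)}{\sigma^2}\left(\frac{k}{\varepsilon^2}+\frac1\eta\right)$ |
| Menu, expected loss | margin $\gamma$ in a class of complexity $d$ | $\frac{k}{\gamma^2}\left(\frac{\log(1/\varepsilon)}{\varepsilon^2}+\frac d\varepsilon\right)$ |

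With a known prior, the first two rows give the same revenue, so the factor $k$ between them is a purely statistical cost of dominant strategies. The third row needs no lower bound on type probabilities. It also shows that the complexity of the bets multiplies only $1/\varepsilon$.

## 2 Regularized learning of fees (RLF)

Fix a bidder with type $I\in[k]$, where $k\ge2$, and private values in $[0,1]$. Let $S$ be a signal in a finite set $\mathcal S$ that she does not see before bidding. In an auction, $S$ is the profile of the other bidders' types. Write $p_i=\mathbb P(I=i)>0$, and let the *belief* $\pi_i$ be the law of $S$ given $I=i$. The seller observes $n$ independent copies of $(I,S)$ and then announces a mechanism. Type $i$ occurs $N_i$ times, and $\hat p_i=N_i/n$. We write $\mu f=\mathbb E_\mu f$, and $c,C$ denote positive universal constants.

We start from an efficient, dominant-strategy truthful *base auction* whose payments lie between zero and the value received, such as the second-price auction. Let $u_i(s)\in[0,1]$ be the utility of truthful type $i$ at signal $s$, and let $\bar u_i=\pi_iu_i$. The *loss* of a mechanism is the bidder's expected value in the base auction minus her expected payment in the mechanism. Summed over bidders, this is the full surplus minus the revenue.

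The *single-buyer model* has one item, known values $v_1,\dots,v_k$ and an external signal. Its base auction gives the item away, so $u_i\equiv v_i$.

We use standard terms for direct mechanisms. A mechanism is DSIC if truthful reporting is optimal at every signal, and BIC if it is optimal in expectation under the bidder's belief. It is IR if every truthful type has nonnegative expected utility.

Let $\Gamma$ be the matrix with rows $\pi_i$, and define
$$\mathcal P(\sigma,\eta)=\{\text{priors}:\ \|\Gamma^\top\lambda\|_2\ge\sigma\|\lambda\|_2\ \text{for all }\lambda\in\mathbb R^k,\ \ \min_ip_i\ge\eta\}.$$
Necessarily $\sigma\le1$ and $\eta\le1/k$.

**Plug-in fees.** Adding a fee $z(s)$ preserves DSIC, and the loss is zero if $\Gamma z=\bar u$. Solving this system with estimated beliefs gives no control over the sign of the error, so IR may fail. Each type needs a discount, and its size must depend on the norm of the fee being computed.

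### 2.1 A single fee correcting for estimation error

Let $\hat\pi_i$ be the empirical belief of type $i$. Put $L=\log(4k/\delta)$ and $\Delta_i=2\sqrt{L/N_i}$. We solve
$$\min_z\ \sum_i\hat p_i\,\hat\pi_i(u_i-z)\quad\text{subject to}\quad\hat\pi_i(u_i-z)\ge\Delta_i(1+\|z\|_2)\ \text{ for all }i.\tag{1}$$
If some $N_i=0$ or the program is infeasible, we take $z=0$. The solution can be supported on the observed signals, so (1) is a second-order cone program with at most $n$ variables.

**Theorem 1 (Dominant strategies).** *The resulting mechanism is DSIC. For every prior and every $n$, it is IR with probability at least $1-\delta$. If the prior is in $\mathcal P(\sigma,\eta)$ and $n\ge128kL/(\sigma^2\eta)$, then with probability at least $1-\delta$ it is IR and*
$$\mathrm{loss}\le16\Big(1+\frac{\|\bar u\|_2}{\sigma}\Big)\sqrt{\frac{kL}{n}}.$$

The proof is in Appendix A.1. Since $\|\bar u\|_2\le\sqrt k$, this gives the upper bound in the first row of the table.

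For $B$ bidders we apply the theorem to each with confidence parameter $\delta/B$. This also gives a multiplicative guarantee for a single item. Normalize the largest value to one, so that the surplus $W$ is at least $\eta$. The norms $\|\bar u\|_2$ sum over bidders to at most $W/\eta$. Hence $O\big(k(B+1/\sigma)^2\log(Bk/\delta)/(\varepsilon\eta)^2\big)$ samples give revenue $(1-\varepsilon)W$.

### 2.2 Type-dependent fees and margin bounds

Bayesian mechanisms can use a different fee for each type. They need only each belief to lie outside the convex hull of the others. We measure this with a class of bets.

Let $\mathcal F$ be a compact convex set of functions $\mathcal S\to[-1,1]$ containing $0$. It has *complexity at most* $d\ge1$ if, for every law $\mu$ and every $N$, the empirical law $\hat\mu_N$ satisfies
$$\mathbb E\max_{f\in\mathcal F}|(\hat\mu_N-\mu)f|\le\sqrt{d/N}.$$
The Euclidean unit ball has $d=1$. The class of all functions into $[-1,1]$ has $d=|\mathcal S|$. The symmetric convex hull of a class of classifiers of VC dimension $V\ge1$ has $d=O(V)$.

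The *margin* of type $j$ is
$$\gamma_j=\max_{f\in\mathcal F}\min_{i\ne j}(\pi_i-\pi_j)f\ \ge0.$$
For the Euclidean ball, the minimax theorem identifies $\gamma_j$ with the distance from $\pi_j$ to the convex hull of the other beliefs. On $\mathcal P(\sigma,\eta)$ this distance is at least $\sigma$.

**Algorithm 1: RLF with type-dependent fees.** The inputs are the sample, $\mathcal F$, $d$ and a parameter $L\ge1$.

1. Put $M_i=\lfloor N_i/2\rfloor$. Let $\hat\pi_i$ and $\tilde\pi_i$ be the empirical laws of the first and the next $M_i$ signals of type $i$. If $M_i=0$, let $\hat\pi_i$ be any fixed law.
2. Over $\rho\ge1$, $g_j\in\rho\mathcal F$ and $\zeta\in[0,3\rho]^k$, minimize
$$\Phi=\sum_i\hat p_i\zeta_i^2+\rho\sqrt{\frac{kL}n}+\rho^2\frac{kd}n\tag{2}$$
subject to $(\hat\pi_i-\hat\pi_j)g_j\ge1-\zeta_i-\zeta_j$ for all $i\ne j$.
3. For each $j$ with $M_j\ge1$, set
$$z_j=4g_j+\tilde\pi_j(u_j-4g_j)-w_j,\qquad w_j=9\rho\sqrt{L/(2M_j)}.$$
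4. Retain $z_j$ if $\zeta_j\le1/4$ and $\hat\pi_jz_j\ge-1$.

Write $e_i=\max_{f\in\mathcal F}|(\hat\pi_i-\pi_i)f|$ and $R_j=\pi_j(u_j-z_j)$.

**Lemma 1.** *For every sample, every retained fee $z_j$ and every $i\ne j$,*
$$\pi_i(u_i-z_j)\le4(\zeta_i+\rho e_i)-1.$$
*Moreover, $\hat\pi_jz_j\ge-R_j-4\rho e_j$ whenever $M_j\ge1$.*

The proof is in Appendix A.2. The first bound involves only the slack and the error of the deviating type. A poorly estimated type therefore costs revenue in proportion to its own probability.

The *hard-margin version* of the algorithm imposes $\zeta=0$ and adds the fee $z_j$ when the bidder reports $j$. It charges no fees if the program is infeasible or some fee is not retained.

**Theorem 2 (Bayesian truthfulness).** *Let $\gamma,\varepsilon\in(0,1]$, and suppose $\min_j\gamma_j\ge\gamma$ and $\min_ip_i\ge\eta$. Put $L=\log(4k/\delta)$. If*
$$n\ge\frac C{\gamma^2}\Big(\frac{kL}{\varepsilon^2}+\frac{d+L}\eta\Big),$$
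*then with probability at least $1-\delta$ the hard-margin mechanism is BIC and IR and has loss at most $\varepsilon$.*

The proof is in Appendix A.3. Taking $\mathcal F$ to be the Euclidean ball gives the upper bound in the second row.

To handle rare types, we offer the retained fees as a *menu*. The bidder reports a type and either selects a fee or opts out. The base auction runs on all reports. A bidder who opts out pays nothing, and her allocation is withheld. Reporting her true type is optimal whatever she selects; if she opts out, she is indifferent among reports. She selects to maximize expected utility, with ties broken arbitrarily. Estimation error can now affect only the revenue.

**Theorem 3 (Oracle inequality for menus).** *For every prior, every $n\ge1$ and every $L\ge1$,*
$$\mathbb E\,\mathrm{loss}\le e^{-L}+C\inf_{0<\gamma\le1}\left\{\mathbb P(\gamma_I<\gamma)+\frac1\gamma\sqrt{\frac{kL}n}+\frac{kd}{\gamma^2n}\right\}.$$

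The proof is in Appendix A.4. The algorithm does not need to know $\gamma$, and some types may have margin zero. If all margins are at least $\gamma$, then $L=\log(3/\varepsilon)$ gives the upper bound in the third row.

## 3 Lower bounds

Our lower bounds hold in the single-buyer model with distinct values. They allow randomized learners, randomized allocations and payments of any size and sign. The surplus is at least $1/4$ in all our instances, so the bounds also apply to multiplicative approximation.

**Theorem 4 (Direct mechanisms).** *Let $k\ge4$, $\sigma\le1/64$, $\eta\le1/k$, $\delta\le1/128$ and $\varepsilon\le c$. For each of the following statements there are values and a signal set for which it holds.*

*(a) Suppose that on every prior in $\mathcal P(\sigma,\eta)$, with probability at least $1-\delta$, a learner outputs a DSIC and IR mechanism with loss at most $\varepsilon$. Then*
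$$n\ge c\,\frac{k\log(k/\delta)}{\sigma^2}\Big(\frac k{\varepsilon^2}+\frac1\eta\Big).$$

*(b) With BIC in place of DSIC,*
$$n\ge c\,\frac{\log(k/\delta)}{\sigma^2}\Big(\frac k{\varepsilon^2}+\frac1\eta\Big).$$

The proof is in Appendices A.5–A.7. In (a), two groups of types have average beliefs only $O(\sigma/\sqrt k)$ apart. Dominant strategies force all types to take nearly the same bet, which must have size $\Omega(\sqrt k/\sigma)$. Every type is then exposed to a bet of that size.

Part (a) also applies to auctions in which every bidder satisfies the assumptions. Add two bidders whose types both equal the signal and whose values are at most $\varepsilon$. They contribute revenue at most $\varepsilon$. In our construction they have $k+2$ types, each of probability at least $1/(4k)$. Their belief matrices have orthogonal rows of norm at least $k^{-1/2}$. So (a) holds for three-bidder auctions when also $\sigma\le k^{-1/2}$ and $\eta\le1/(4k)$.

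A *general menu* is any finite set of options $(x,t)$, with allocation $x:\mathcal S\to[0,1]$ and payment $t:\mathcal S\to\mathbb R$, that includes $(0,0)$. The buyer selects her best option and breaks ties in the seller's favor.

**Theorem 5 (Menus).** *Let $k\ge3$, $d\ge1$, $\gamma\le1/8$ and $\varepsilon\le c$. There are values, a signal set and a class $\mathcal F$ of complexity at most $d$ with the following property. Any learner of general menus with expected loss at most $\varepsilon$ whenever $\min_j\gamma_j\ge\gamma$ needs*
$$n\ge c\,\frac k{\gamma^2}\Big(\frac{\log(1/\varepsilon)}{\varepsilon^2}+\frac d\varepsilon\Big).$$
*The first term is necessary for the Euclidean ball.*

The proof is in Appendix A.8. In particular, the sample complexity of menus under Euclidean separation is $\Theta\big(k\log(1/\varepsilon)/(\gamma\varepsilon)^2\big)$.

## 4 Related work

Crémer and McLean (1985, 1988) established full extraction with a known prior. They use linear independence of beliefs for dominant strategies and convex independence for Bayesian incentives. Menus of participation fees appear in McAfee and Reny (1992).

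The closest works are Albert et al. (2022) and Yang and Bei (2021). The former study robust mechanisms for one buyer with an external signal and beliefs separated from each other's convex hull. The latter study multiplicative approximation in single-item auctions, using the least singular value and the least type probability. We adopt these parameters from them. Fu et al. (2014) consider finite families of priors and average the participation constraints over the samples. In our model the constraints apply to the mechanism announced after learning.

For independent values, the sample complexity of optimal auctions was studied by Cole and Roughgarden (2014) and determined up to logarithmic factors by Guo et al. (2019). Brustle et al. (2020) treat correlation across items.

Our proofs use several known tools. Pires and Szepesvári (2012) account for error in a linear system through the error radius times the unsquared norm of the solution. Azizzadenesheli et al. (2019) apply that device to confusion matrices, together with dimension-free concentration of probability vectors (see also Hsu et al., 2012). The constraints in (1) have the form used in robust linear programming (Ben-Tal and Nemirovski, 1999). The slack variables in (2) follow soft-margin classification (Cortes and Vapnik, 1995). The last lower bound uses the standard second-moment method for mixtures.

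## 5 Discussion

We have determined the per-bidder sample complexity of surplus extraction for dominant-strategy mechanisms, Bayesian mechanisms and menus. In each case it is governed by the size of the bets needed to separate the types.

Two quantitative questions remain. We bound the loss of $B$ bidders by summing individual losses, and we do not know the optimal dependence on $B$. Also, the term $kd/(\gamma^2\varepsilon)$ is optimal in the worst case over classes, but it may be improvable for a particular class, such as all bounded functions. Finally, like the Crémer–McLean theorem, our results assume risk-neutral bidders who can accept a loss after the signal is revealed.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Condition on the sampled types. When $N_i\ge1$, we have $\mathbb E\|\hat\pi_i-\pi_i\|_2\le N_i^{-1/2}$, and one observation changes this norm by at most $\sqrt2/N_i$. By the inequalities of McDiarmid and Hoeffding, with probability at least $1-2ke^{-L}$ all such $i$ satisfy
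$$\|\hat\pi_i-\pi_i\|_2\le\Delta_i,\qquad|(\hat\pi_i-\pi_i)u_i|\le\Delta_i.$$
On this event $|(\hat\pi_i-\pi_i)(u_i-z)|\le\Delta_i(1+\|z\|_2)$. Every feasible $z$ therefore satisfies
$$0\le\pi_i(u_i-z)\le2\hat\pi_i(u_i-z).\tag{3}$$
The fee $z=0$ is also IR. This proves the first claim.

Under the additional assumptions, Chernoff's bound gives $N_i\ge np_i/2$ for all $i$, except with probability $ke^{-L}$. Then $\|\Delta\|_2^2\le8kL/(n\eta)\le\sigma^2/16$. The empirical belief matrix $\hat\Gamma$ is within $\|\Delta\|_2$ of $\Gamma$ in operator norm, so its $k$th singular value is at least $3\sigma/4$.

Put $\hat u_i=\hat\pi_iu_i$ and $\rho=1+2\|\bar u\|_2/\sigma$. Let $z^0$ be the minimum-norm solution of $\hat\Gamma z^0=\hat u-(1+\rho)\Delta$. Then
$$\|z^0\|_2\le\frac4{3\sigma}\Big(\|\bar u\|_2+\frac{(2+\rho)\sigma}4\Big)=\rho.$$
Since $\hat\pi_i(u_i-z^0)=(1+\rho)\Delta_i$, the point $z^0$ is feasible. Using (3), $p_i\le2\hat p_i$ and optimality,
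$$\mathrm{loss}\le4(1+\rho)\sum_i\hat p_i\Delta_i\le8(1+\rho)\sqrt{kL/n}.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

The function $z_j-4g_j$ is constant, so $|(\hat\pi_i-\pi_i)z_j|\le4\rho e_i$ for every $i$. If $z_j$ is retained and $i\ne j$, then
$$\hat\pi_iz_j=\hat\pi_jz_j+4(\hat\pi_i-\hat\pi_j)g_j\ge-1+4(1-\zeta_i-\tfrac14)=2-4\zeta_i.$$
The first claim follows from $u_i\le1$. The second follows from $\pi_jz_j=\bar u_j-R_j\ge-R_j$. $\blacksquare$

We also record the effect of step 3. We have $R_j=w_j+(\pi_j-\tilde\pi_j)(u_j-4g_j)$, and $u_j-4g_j$ takes values in an interval of length at most $9\rho$. Let $\mathcal G$ denote the sampled types and the first halves of the signals. These determine the solution of (2). Hoeffding's inequality and the variance bound for bounded variables give
$$\mathbb P(R_j\le0\mid\mathcal G)\le e^{-L},\qquad\mathbb P(R_j\ge2w_j\mid\mathcal G)\le e^{-L},\tag{4}$$
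$$\mathbb E[(R_j)_+\mid\mathcal G]\le w_j+\frac{9\rho}{2\sqrt{M_j}}\le22\rho\sqrt{\frac L{N_j+1}}.\tag{5}$$
The last step uses $L\ge1$ and $N_j+1\le4M_j$.

### A.3 Proof of Theorem 2

McDiarmid's inequality gives, for $M_i\ge1$,
$$\mathbb P\big(e_i>\sqrt{d/M_i}+y\mid N_i\big)\le e^{-M_iy^2/2}.\tag{6}$$
Take $C$ large. By Chernoff's bound and (6), with probability at least $1-2ke^{-L}$ every $i$ has $M_i\ge np_i/8$ and $e_i\le\gamma/32$.

Let $f_j$ attain the margin $\gamma_j$. On this event, $g_j=2f_j/\gamma$ is feasible with $\zeta=0$. The solution therefore has $\rho\le2/\gamma$. It follows that $4\rho e_i\le1/4$ and, for $C$ large, $w_i\le1/4$.

By (4), except with further probability $2ke^{-L}$, every $R_j$ lies in $(0,2w_j)$. The second part of Lemma 1 shows that all fees are retained.

Because the base auction is truthful, type $i$ gets at most $\pi_i(u_i-z_j)$ by reporting $j\ne i$. Lemma 1 bounds this by $-3/4$, whereas truthful reporting gives $R_i>0$. The mechanism is thus BIC and IR. Finally,
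$$\mathrm{loss}=\sum_jp_jR_j\le\frac{C'}\gamma\sum_j\sqrt{\frac{p_jL}n}\le\frac{C'}\gamma\sqrt{\frac{kL}n}\le\varepsilon,$$
where $C'$ is universal. $\blacksquare$

### A.4 Proof of Theorem 3

**Bounding the loss of one type.** Let $\ell_i$ be the loss conditional on $I=i$. It equals her expected utility if she enters, and it is at most one otherwise. She enters if her own fee is retained and $R_i>0$. By Lemma 1 and $4y-1\le4y^2$, any other fee gives her at most $8\zeta_i^2+8\rho^2e_i^2$.

Her own fee is missing only if $M_i=0$, or $\zeta_i>1/4$, or $\hat\pi_iz_i<-1$. By Lemma 1, the last case implies $R_i>1/2$ or $\rho e_i>1/8$. Bounding the corresponding indicators gives
$$\ell_i\le\frac2{N_i+1}+24\zeta_i^2+72\rho^2e_i^2+3(R_i)_++\mathbf 1\{R_i\le0\},$$
where the last two terms are omitted if $M_i=0$. By (4) and (5),
$$\mathbb E[\ell_i\mid\mathcal G]\le e^{-L}+C\Big(\frac1{N_i+1}+\zeta_i^2+\rho^2e_i^2+\rho\sqrt{\frac L{N_i+1}}\Big).\tag{7}$$

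**Comparing with the objective.** Define
$$X=\frac nk\sum_i\frac{p_i}{N_i+1},\qquad Y=\frac n{kd}\sum_i\big[(p_i+\hat p_i)e_i^2+(p_i-2\hat p_i)_+\big].$$
Let $\Phi$ be the optimal value of (2). Since $\zeta_i\le3\rho$,
$$\sum_ip_i\zeta_i^2\le2\sum_i\hat p_i\zeta_i^2+9\rho^2\sum_i(p_i-2\hat p_i)_+\le(2+9Y)\Phi.$$
The other three terms in the parentheses of (7), averaged with weights $p_i$, are at most $X\Phi$, $Y\Phi$ and $\sqrt X\,\Phi$, respectively. Hence
$$\mathbb E\,\mathrm{loss}\le e^{-L}+C\,\mathbb E[(1+X+Y)\Phi].\tag{8}$$

Fix $\gamma\in(0,1]$ and let $A=\{i:\gamma_i<\gamma\}$. Let $f_j$ attain $\gamma_j$, and consider
$$\rho=1/\gamma,\qquad g_j=f_j/\gamma,\qquad\zeta_i=\mathbf 1\{i\in A\}+e_i/\gamma.$$
This point is feasible, because $e_i\le2$ and $(\hat\pi_i-\hat\pi_j)f_j\ge\gamma_j-e_i-e_j$. Therefore
$$\Phi\le2\hat p(A)+\frac1\gamma\sqrt{\frac{kL}n}+(1+2Y)\frac{kd}{\gamma^2n}.\tag{9}$$

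**Bounding the moments.** For the binomial variable $N_i$,
$$\mathbb E\frac1{(N_i+1)^2}\le\mathbb E\frac2{(N_i+1)(N_i+2)}\le\frac2{(np_i)^2}.$$
Minkowski's inequality gives $\|X\|_{L^2}\le\sqrt2$.

Integrating (6), and using $e_i\le2$ when $M_i=0$, gives $\mathbb E[e_i^4\mid N_i]\le Cd^2/(N_i+1)^2$. Thus $\|(p_i+\hat p_i)e_i^2\|_{L^2}\le Cd/n$. Chernoff's bound gives
$$\|(p_i-2\hat p_i)_+\|_{L^2}\le p_ie^{-np_i/16}\le6/n.$$
So $\|Y\|_{L^2}\le C$. Also $\|\hat p(A)\|_{L^2}\le p(A)+\sqrt{p(A)/n}\le2p(A)+1/n$.

Applying Cauchy–Schwarz to (8) and substituting (9) proves the theorem. $\blacksquare$

### A.5 Two lemmas for the lower bounds

Consider priors indexed by $\theta\in\Theta^h$, where $|\Theta|\le4$. Assume they have the same support and type probabilities, and that each belief depends on at most one coordinate of $\theta$.

A mechanism *succeeds* at $\theta$ if it meets the required incentive, participation and loss conditions. It *excludes* a value of coordinate $b$ if it fails whenever $\theta_b$ takes that value.

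**Lemma 2.** *Suppose changing one coordinate changes the law of the sample by KL divergence at most $\kappa$. Suppose every mechanism that succeeds at some $\theta$ excludes a value in each of at least $h/2$ coordinates. If a learner fails with probability at most $\delta\le1/128$ at every $\theta$, then $\kappa\ge c\log(h/\delta)$.*

*Proof.* Draw $\theta$ uniformly. The likelihood factorizes over coordinates, so the posterior is a product measure.

Let $D_{b,\alpha}$ be the log-likelihood ratio between $\theta$ and the vector obtained by replacing $\theta_b$ with $\alpha$. Its expected negative part is at most the total variation distance between the two sample laws. By Pinsker's inequality,
$$\mathbb E|D_{b,\alpha}|\le\kappa':=\kappa+\sqrt{2\kappa}.$$

Call $b$ *uncertain* if each of its values has posterior probability at least $\omega=e^{-24\kappa'}/4$. This holds when $\sum_{\alpha\ne\theta_b}|D_{b,\alpha}|\le24\kappa'$. By Markov's inequality, each coordinate is uncertain with probability at least $7/8$. So with probability at least $1/2$, at least $3h/4$ coordinates are uncertain.

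On this event, the output either fails at every $\theta$ or excludes a value in at least $h/4$ uncertain coordinates. Hence
$$\delta\ge\tfrac12\big(1-e^{-\omega h/4}\big).$$
This gives $\omega h\le16\delta$, that is, $24\kappa'\ge\log(h/(64\delta))$. The right side is at least $\frac17\log(h/\delta)\ge\log2$, and the claim follows. $\blacksquare$

A buyer with value $v$ and belief $\mu$ who takes the option $(x,t)$ has loss
$$\ell=v-\mu t=\mu(vx-t)+v(1-\mu x).\tag{10}$$
Both terms are nonnegative when her utility is nonnegative. Call values in $[1/4,1/2]$ *low* and values in $[3/4,1]$ *high*.

**Lemma 3.** *Consider a general menu, or a BIC and IR mechanism. Suppose a low type with value $v$ and belief $\mu$, and a high type with belief $\nu$, both have loss at most $1/32$. Suppose $\mathrm{TV}(\mu,\nu)\le1/8$. Then the low type's option $(x,t)$ satisfies $\nu(vx-t)\le-1/8$.*

*Proof.* By (10), $\mu x\ge7/8$, so $\nu x\ge3/4$. The high type could take this option, and her utility is at most $1/32$. Thus $1/32\ge\nu(vx-t)+3/16$. $\blacksquare$

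Below, values are fixed distinct numbers in the stated intervals. A *filler* type has a value in $(1/2,3/4)$ and is certain of a signal that no other type produces. When two terms are proved by different constructions, we use the construction giving the larger term.

### A.6 Proof of Theorem 4(a)

**The priors.** Let $h=\lfloor k/4\rfloor\ge k/7$ and $q\in[\eta,1/k]$. Divide the types into two groups.

- Group $\mathcal A$ has $h$ pairs of types. Each has probability $q$ and a value in $[0,1/128]$.
- Group $\mathcal C$ has the other $k-2h\ge2h$ types, which share the remaining probability equally. Of these, $\lfloor|\mathcal C|/2\rfloor$ have *middle* values in $[1/2,5/8]$, and the rest have *top* values in $[7/8,1]$.

Every type has probability at least $\eta$, and $\mathcal C$ has probability at least $1/2$. Put
$$a=\sigma\sqrt{2/h},\qquad\tau=a\min\{2,\ 128\varepsilon/(qh)\}.$$
For $\theta\in\{\pm1\}^h$, give the two members of pair $b$ the parameters $a_i=a+\tau\theta_b$ and $a_i=a-\tau\theta_b$. Set $a_i=0$ on $\mathcal C$.

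The signal set is $[k]\cup\{+,-\}$. With $\mathbf 1_s$ denoting a point mass, let
$$\pi_i=\tfrac14\mathbf 1_i+\tfrac14\mathrm{Unif}(\text{the group not containing }i)+(\tfrac14+a_i)\mathbf 1_++(\tfrac14-a_i)\mathbf 1_-.$$
We have $|a_i|\le3a\le1/8$. Bounding KL by $\chi^2$ shows that we may take $\kappa=128nq\tau^2$. The average beliefs of the two groups satisfy
$$\bar\pi_{\mathcal A}-\bar\pi_{\mathcal C}=a(\mathbf 1_+-\mathbf 1_-).\tag{11}$$

**The singular value.** For $\lambda\in\mathbb R^k$, let $\Lambda$ be the sum of its entries and $\Lambda_{\mathcal A}$ their sum over $\mathcal A$. Let $\lambda^\perp$ be $\lambda$ with its mean removed within each group. Then
$$\|\Gamma^\top\lambda\|_2^2\ge\tfrac1{16}\|\lambda^\perp\|_2^2+\tfrac18\Lambda^2+2(a\Lambda_{\mathcal A}+y)^2,$$
where $y=\sum_{i\in\mathcal A}(a_i-a)\lambda_i^\perp$. By Cauchy–Schwarz, $y^2\le2h\tau^2\|\lambda^\perp\|_2^2\le16\sigma^2\|\lambda^\perp\|_2^2$. The inequality $2(x+y)^2\ge x^2-2y^2$ now gives
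$$\|\Gamma^\top\lambda\|_2^2\ge\tfrac1{32}\|\lambda^\perp\|_2^2+\tfrac18\Lambda^2+4\sigma^2\Lambda_{\mathcal A}^2/|\mathcal A|.$$
Since $|\mathcal C|\ge|\mathcal A|\ge2$, we also have
$$\|\lambda\|_2^2\le\|\lambda^\perp\|_2^2+\Lambda^2+3\Lambda_{\mathcal A}^2/|\mathcal A|.$$
All these priors therefore belong to $\mathcal P(\sigma,\eta)$.

**A successful mechanism makes large bets.** Suppose $(x_i,t_i)_{i\in[k]}$ succeeds at $\theta$. Put $U_i=v_ix_i-t_i$. DSIC means that, at every signal,
$$U_i\ge U_{i'}+(v_i-v_{i'})x_{i'}\quad\text{for all }i,i'.\tag{12}$$
Let $\bar R$ be the average of $\pi_iU_i$ over $\mathcal A$. By (10), $0\le\bar R\le\varepsilon/(2hq)$. Fix $j\in\mathcal A$. By (12),
$$\bar\pi_{\mathcal A}U_j\ge\bar R-1/128.$$

The average loss over $\mathcal C$ is at most $2\varepsilon$. At least a third of $\mathcal C$ consists of middle types, so some middle type $m$ has loss at most $6\varepsilon$. For every top type $i$,
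$$\pi_ix_m\ge\tfrac14\big(x_m(+)+x_m(-)\big)\ge\tfrac12-(1-\pi_mx_m)\ge\tfrac12-12\varepsilon\ge\tfrac14.$$
By (12), $U_j\le U_i$ for every $i\in\mathcal C$. For top types it gives the stronger bound $U_j\le U_m\le U_i-x_m/4$. At least half of $\mathcal C$ consists of top types, so
$$\bar\pi_{\mathcal C}U_j\le2\varepsilon-1/32.$$
For $\varepsilon\le1/256$, combining these bounds with (11) yields
$$a\big(U_j(+)-U_j(-)\big)\ge\bar R+1/64.\tag{13}$$

**Large bets exclude nearby priors.** Among the $h$ types with $a_j=a+\tau$, at least half have $\pi_jU_j\le4\bar R$. Flipping the coordinate of such a type lowers $a_j$ by $2\tau$. By (13), her utility then becomes at most
$$4\bar R-\frac{2\tau}a\Big(\bar R+\frac1{64}\Big).$$
This is negative when $\tau=2a$. In the other case it is at most $2\varepsilon/(qh)-4\varepsilon/(qh)<0$. So IR fails whatever the other coordinates are.

Lemma 2 gives $nq\tau^2\ge c\log(k/\delta)$. Taking $q=\eta$ and using $\tau^2\le C\sigma^2/k$ gives the second term. Taking $q=1/k$, for which $\tau^2\le C\varepsilon^2\sigma^2/k$, gives the first. $\blacksquare$

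### A.7 Proof of Theorem 4(b)

Both constructions use blocks of types with disjoint signal sets, and leftover types are fillers. The matrix $\Gamma$ is then block diagonal.

**The first term.** Give every type probability $1/k$. Let $h=\lfloor k/4\rfloor$ and $\beta=256\varepsilon\le1$. Each coordinate of $\theta\in\{\pm1\}^h$ controls two blocks, each with two signals, one low type and one high type.

Both high types have belief $\nu=\mathrm{Ber}(1/2)$. The two low types have beliefs
$$\mu_0=\mathrm{Ber}(\tfrac12+2\sigma),\qquad\mu_1=\mathrm{Ber}\big(\tfrac12+2\sigma(1+\beta)\big),$$
and the coordinate determines which has which. Each block has determinant at least $2\sigma$ in absolute value and operator norm at most $\sqrt2$. The priors therefore lie in $\mathcal P(\sigma,\eta)$. Also $\kappa\le Cn\sigma^2\varepsilon^2/k$.

Suppose a mechanism succeeds at $\theta$. For at least half the coordinates, the four losses sum to at most $2k\varepsilon/h\le14\varepsilon\le1/32$. In such a coordinate, let $g=vx-t$ describe the option of the low type with belief $\mu_1$. Then $\mu_1g\le14\varepsilon$, and Lemma 3 gives $\nu g\le-1/8$. After a flip her utility is
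$$\mu_0g=\frac{\mu_1g+\beta\nu g}{1+\beta}<0.$$
Lemma 2 gives $n\ge ck\log(k/\delta)/(\sigma\varepsilon)^2$.

**The second term.** Use $h=\lfloor k/3\rfloor\ge k/5$ blocks with three signals each. Let $\nu$ be uniform on a block, and let $f_1,f_2$ be an orthonormal basis of its zero-sum vectors. Put $a=3\sigma$. A block contains three types:

- a low type with belief $\nu+af_1$;
- a high type with belief $\nu$;
- a *rare* type with probability $\eta$, a high value below that of the preceding type, and one of the four beliefs $\nu+a(\pm f_1\pm f_2)$, selected by $\theta_b$.

The non-rare types share the remaining probability equally, so each has probability at least $1/k$. Within a block, order the types as high, low, rare. Then
$$\|\Gamma^\top\lambda\|_2^2=\tfrac13(\lambda_1+\lambda_2+\lambda_3)^2+a^2(\lambda_2\pm\lambda_3)^2+a^2\lambda_3^2\ge\frac{a^2}9\|\lambda\|_2^2.$$
The inequality holds because $a^2\le1/3$ and the map from the three displayed linear forms back to $\lambda$ has Frobenius norm at most $3$. The priors lie in $\mathcal P(\sigma,\eta)$, and $\kappa\le Cn\eta\sigma^2$.

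Suppose a mechanism succeeds at some $\theta$. In at least half the blocks, the two non-rare losses sum to at most $10\varepsilon\le1/32$. Take such a block, and suppose the rare type's BIC and IR constraints hold at all four beliefs. Let $g=vx-t$ describe her option.

Average her constraints over the sign of $f_2$. IR gives $(\nu-af_1)g\ge0$. The low type has nonnegative utility and is served with probability at least $7/8$, so BIC gives $(\nu+af_1)g\ge7/32$. Thus $\nu g\ge7/64$.

The high type could then obtain at least $7/64>1/32$ by reporting the rare type, which contradicts her loss bound. So one of the four beliefs is excluded. Lemma 2 gives $n\ge c\log(k/\delta)/(\eta\sigma^2)$. $\blacksquare$

### A.8 Proof of Theorem 5

Use $h=\lfloor(k-1)/2\rfloor\ge k/4$ blocks with disjoint signal sets. Each has one low and one high type, both of probability $q$. One or two fillers take the remaining probability.

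**The first term.** Let $q=1/(4h)$ and $\beta=256\varepsilon\le1$. Each block has two signals. Its high type has belief $\nu=\mathrm{Ber}(1/2)$. Independently across blocks, its low type has belief
$$\mu_0=\mathrm{Ber}(\tfrac12+\gamma)\quad\text{or}\quad\mu_1=\mathrm{Ber}\big(\tfrac12+\gamma(1+\beta)\big),$$
each with probability $1/2$. Every Euclidean margin is at least $\gamma$, as witnessed by the negative indicator of a single signal.

Fix a block and condition on the beliefs in the others. Let $P_0,P_1$ be the two laws of the learned menu. They satisfy
$$\mathrm{KL}(P_1\|P_0)\le\kappa:=5nq\gamma^2\beta^2.$$
Let $E$ be the set of menus for which the two losses, evaluated at $\mu_0$ and $\nu$, sum to at most $1/32$.

For a menu in $E$, the low type's choice at $\mu_0$ gives a function $g=vx-t$ with $\mu_0g\ge0$. Lemma 3 gives $\nu g\le-1/8$. Since $\mu_1=(1+\beta)\mu_0-\beta\nu$, we get $\mu_1g\ge\beta/8$. Her loss at $\mu_1$ is therefore at least $\beta/8$. The block contributes expected loss at least
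$$\frac q2\Big(\frac{P_0(E^c)}{32}+\frac{\beta P_1(E)}8\Big).$$
If $P_1(E)<1/2$, data processing gives $\kappa\ge\frac12\log(1/P_0(E^c))-\log2$, so $P_0(E^c)\ge e^{-2\kappa}/4$. Summing over blocks,
$$\varepsilon\ge\min\{2\varepsilon,\ e^{-2\kappa}/1024\}.$$
Hence $\kappa\ge\frac12\log(1/(1024\varepsilon))$. For small $\varepsilon$, this gives $n\ge ck\log(1/\varepsilon)/(\gamma\varepsilon)^2$.

**The second term.** If $d<36$, the first term dominates up to a constant. Otherwise put $Q=\lfloor e^{d/32}\rfloor$ and $q=16\varepsilon/h$. The signals of block $b$ are pairs $(b,y)$ with $y\in\{\pm1\}^Q$. Let $\mathcal F$ be the convex hull of $0$ and the negative indicators of the following sets: each filler signal, and each set $\{(b,y):y_j=s\}$ with $b\in[h]$, $j\in[Q]$ and $s\in\{\pm1\}$.

We first check the complexity, treating each filler as a block. Given $N$ observations of which $N_b$ fall in block $b$, the Rademacher averages of its at most $2Q$ generators are sub-Gaussian with variance proxy $N_b/N^2$. Their expected maximal square is at most $4\log(3Q)N_b/N^2$. Symmetrization and summation over blocks give
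$$\mathbb E\max_{f\in\mathcal F}|(\hat\mu_N-\mu)f|^2\le16\log(3Q)/N\le d/N.$$

For $\theta\in\{\pm1\}^Q$, let $\mu_\theta$ have independent coordinates with $\mathbb P(y_j=\theta_j)=(1+\gamma)/2$. Independently in each block, draw $\theta$ and $J\in[Q]$ uniformly. Give the low type belief $\mu_\theta$. Give the high type belief $\mu_{\theta^J}$, where $\theta^J$ is $\theta$ with coordinate $J$ flipped. The generators for coordinate $J$ show that both margins are at least $\gamma$.

Fix a block. Let $P_{\rm lo}$ be the joint law of the sample and this block's low belief. Define $P_{\rm hi}$ in the same way with its high belief. Let $P_*$ be the corresponding law when both types have the same belief $\mu_\theta$, with $\theta$ uniform.

Given $\theta$, the likelihood ratio of $P_{\rm lo}$ to $P_*$ is the average of $Q$ ratios, one for each value of $J$. The product of two distinct ratios has mean one under $P_*$, because coordinates are independent. Each squared ratio has mean $\big(1+4q\gamma^2/(1-\gamma^2)\big)^n$. Thus
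$$\chi^2(P_{\rm lo}\|P_*)\le\big(e^{5nq\gamma^2}-1\big)/Q.$$
The same bound holds for $P_{\rm hi}$, since $\theta^J$ is uniform and independent of $J$.

Suppose $5nq\gamma^2\le d/128$. By convexity, $e^{d/128}-1\le(e^{d/32}-1)/4\le Q/4$. Both divergences are at most $1/4$, so $\mathrm{TV}(P_{\rm lo},P_{\rm hi})\le1/2$.

For any menu and any single belief, the losses at the low and the high value sum to at least $1/4$. Indeed, suppose the low type is served with probability $\alpha$. Her loss is at least $(1-\alpha)/4$, and the high type can secure utility $\alpha/4$ by taking the same option.

Integrating this inequality against $\min(P_{\rm lo},P_{\rm hi})$ shows that the two expected losses sum to at least $1/8$. The total expected loss is then at least $qh/8=2\varepsilon$, a contradiction. Therefore
$$n>\frac d{640q\gamma^2}\ge\frac{ckd}{\gamma^2\varepsilon}.\qquad\blacksquare$$
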